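# Generalized BIC for Gaussian Mixed-Graph Models: A Formula, Universality and Uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized BIC of a singular model depends on a learning coefficient $\lambda$ and a multiplicity $\theta$. We study them for Gaussian mixed-graph models, when the true distribution lies in the model and the prior is positive on a sufficiently large compact set. If each vertex has at most one endogenous parent, we express $(\lambda,\theta)$ at every such distribution through fractional independence numbers, and $4\lambda$ is an integer. With two parents per vertex, every polynomial ideal over $\mathbb Q$ with a rational zero occurs as a fiber ideal, up to coordinate changes and elimination of variables. This happens in generically identifiable models, at generic distributions of a submodel. When each vertex is replaced by a block of $m$ variables, it is undecidable whether the ordinary BIC is correct at these distributions for all $m$, and for one fixed graph $\lambda/m^2$ converges to an uncomputable number.

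## 1 Introduction

For a regular model with $d$ parameters and $N$ samples, Schwarz [21] approximated the negative log marginal likelihood by $-\log L_0+\frac d2\log N$, where $L_0$ is the maximum likelihood. In a singular model, Watanabe [23] showed that the correct expression is

$$-\log L_0+\lambda\log N-(\theta-1)\log\log N. \tag{1}$$

The *learning coefficient* $\lambda$ and its *multiplicity* $\theta$ depend on the true distribution. The criterion of Drton and Plummer [9] makes (1) usable for model selection, provided that we know $(\lambda,\theta)$ for each candidate model at a generic distribution of each of its submodels.

Lin [15] showed that for a model factoring through a regular model, $(2\lambda,\theta)$ is the real log canonical threshold of a fiber ideal. His motivating example was the class of Gaussian mixed-graph models, or linear structural equation models. For graphs with directed and bidirected edges, these are the families $\mathcal N(0,\Sigma)$ with

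$$\Sigma=(I-\Lambda)^{-T}\,\Phi\,(I-\Lambda)^{-1}. \tag{2}$$

His paper leaves open how to get from the graph to the threshold. There is reason to hope for a formula. Learning coefficients of Gaussian latent forests are given by counts in the forest [8]. Those of reduced-rank regression [2] and deep linear networks [1] are explicit functions of the layer widths. For instance, reduced-rank regression with all three widths equal to $m$ and true rank zero has $\lambda=\frac38m^2+O(1)$.

We find such a formula for a large class of mixed graphs, and we show that the problem becomes universal immediately beyond this class. Call a parent of a vertex *endogenous* if the graph allows it to be correlated with the error term of that vertex. Graphs without endogenous parents are the ancestral graphs of Richardson and Spirtes [20], whose models are regular. In the results below, the true distribution lies in the model and the prior is positive on a sufficiently large compact set.

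1. If each vertex has at most one endogenous parent, then $d-2\lambda$ is the largest fractional independence number of certain explicit graphs attached to the points of the fiber, and $\theta-1$ is the dimension of a set of optimal solutions (Theorem 3.2). Feedback cycles are allowed, and there is no genericity assumption.
2. If each vertex may have two parents, then every ideal over $\mathbb Q$ with a rational zero is equivalent to a fiber ideal (Theorem 4.2). The model can be taken acyclic and generically identifiable, and the true distribution generic in a submodel. In particular, all denominators and multiplicities occur, and adding one edge can lower $\lambda$ by an arbitrarily large amount.
3. Let each vertex of such a graph stand for $m$ variables, and let $\lambda_m$ be the learning coefficient at a generic distribution of the submodel. Modulo integers, every upper semicomputable real number occurs as $\lim\lambda_m/m^2$. Moreover, no algorithm decides whether the ordinary BIC is correct for all $m$ (Theorem 5.3). So formulas in the widths like those of [1, 2] do not exist in general, even for a fixed graph.

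Earlier work on the fibers of (2) concerns identifiability [4, 7, 10]. For tree-shaped graphs, van der Zander et al. [24] and Gupta and Bläser [11] count generic solutions by propagating fractional linear relations along missing bidirected edges. We borrow this device in Section 3, where we need the ideal at every point. Dörfler et al. [6] encode polynomial equations in a graph and a specially chosen covariance matrix, to prove that identifiability at a given matrix is hard to decide. In Section 4 the graph alone carries the equations, the ideal is preserved, and the unknowns may be matrices of any size. That theorem is in the tradition of Mnëv [19] and Vakil [22]. Section 5 has relatives in the undecidability theorem of Bridson and Wilton for finite quotients of groups [3], and in the description of entropies of multidimensional shifts by Hochman and Meyerovitch [13].

## 2 Fiber Ideals of Mixed Graphs

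Let $\mathcal I=\langle f_1,\dots,f_r\rangle$ be an ideal of analytic functions vanishing at $x\in\mathbb R^n$. Its local real log canonical threshold is the pair $(\rho,\theta)$ for which

$$\operatorname{vol}\{y\in U:\ \max_i|f_i(y)|\le\epsilon\}\asymp\epsilon^{\rho}\,(\log1/\epsilon)^{\theta-1},\qquad\epsilon\to0, \tag{3}$$

for all small neighborhoods $U$ of $x$; see [16, 17, 23]. The zero ideal has threshold $(0,1)$. We will work with the *defect*

$$\operatorname{def}_x(\mathcal I)=(n-\rho,\theta),$$

and we order defects lexicographically. Three properties follow from (3).

* The defect does not depend on the generators or on the analytic coordinates.
* If a coordinate $y$ lies in $\mathcal I$, we may *eliminate* it without changing the defect. This means deleting $y$ and setting $y=0$ in all generators.
* We have $\operatorname{def}_{x'}(\mathcal I)\le\operatorname{def}_x(\mathcal I)$ for all zeros $x'$ near $x$.

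By resolution of singularities [12], a polynomial ideal has only finitely many defects at its real zeros. We write $\operatorname{def}(\mathcal I)$ for the largest. Two polynomial ideals are *equivalent* if they are related by a chain of polynomial automorphisms, eliminations and inverses of eliminations. An equivalence identifies the real varieties and preserves the defect at every point.

**Lemma 2.1.** *Suppose the Jacobian of $f_1,\dots,f_r$ at $x$ has a kernel of dimension at most $\kappa$, and their real zero set contains a $\kappa$-dimensional submanifold through $x$. Then $\operatorname{def}_x(\mathcal I)=(\kappa,1)$.*

*Proof.* Take $n-\kappa$ generators with independent differentials as coordinates. Their zero set is a $\kappa$-dimensional manifold, so near $x$ it equals the given one. The other generators vanish on it. Eliminating these coordinates leaves the zero ideal in $\kappa$ variables. □

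A *mixed graph* $G=(V,D,B)$ has directed edges $D$, bidirected edges $B$ and no loops. A *bow* is an edge $i\to j$ accompanied by $i\leftrightarrow j$. Two distinct vertices are *unconfounded* if no bidirected edge joins them. The parameter space $\Omega_G$ consists of the pairs $\omega=(\Lambda,\Phi)$ where $\Lambda$ is supported on $D$, the matrix $I-\Lambda$ is invertible, and $\Phi$ is positive definite with $\Phi_{ij}=0$ for unconfounded $i,j$. Its dimension is $d=|V|+|B|+|D|$. The model $\mathcal M(G)$ is its image under (2).

For $\hat\Sigma\in\mathcal M(G)$, we define $(\lambda,\theta)$ by

$$(d-2\lambda,\ \theta)=\max_{\omega\,:\,\Sigma(\omega)=\hat\Sigma}\operatorname{def}_\omega\langle\Sigma(\cdot)-\hat\Sigma\rangle. \tag{4}$$

Here $\langle M\rangle$ is the ideal generated by the entries of $M$. By [15, Proposition 3.1 and Theorem 3.2], this is the pair in (1) for any positive analytic prior on a compact semianalytic subset of $\Omega_G$ whose interior contains a maximizing point. This is what we mean by a sufficiently large compact set.

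Let $X\sim\mathcal N(0,\hat\Sigma)$. For each $\Lambda$, put $\varepsilon=(I-\Lambda)^TX$ and

$$F(\Lambda)=\operatorname{Var}(\varepsilon)=(I-\Lambda)^T\hat\Sigma(I-\Lambda),\qquad \mathcal J=\langle F_{ij}:\ i,j\text{ unconfounded}\rangle.$$

The following reduction is standard at the level of sets [10].

**Proposition 2.2.** *The map $(\Lambda,\Phi)\mapsto\Lambda$ identifies the fiber over $\hat\Sigma$ with the set of real zeros of $\mathcal J$ at which $I-\Lambda$ is invertible, and it preserves defects. If $G$ is acyclic, the fiber ideal is a polynomial ideal equivalent to $\mathcal J$.*

*Proof.* Multiplying by invertible matrices gives $\langle\Sigma(\omega)-\hat\Sigma\rangle=\langle\Phi-F(\Lambda)\rangle$. Replace each free entry $\Phi_{ij}$ by the coordinate $\Phi_{ij}-F_{ij}(\Lambda)$ and eliminate it. The remaining generators are those of $\mathcal J$, and $F(\Lambda)$ is automatically positive definite. If $G$ is acyclic, then $(I-\Lambda)^{-1}$ is polynomial, so all these steps are polynomial. □

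Without bows or cycles, the ordinary BIC is correct at generic points of submodels. This is a variant of the identifiability theorem of Brito and Pearl [4].

**Proposition 2.3.** *Let $G$ be acyclic and without bows, and suppose $\mathcal M(G_0)\subset\mathcal M(G)$. Then $G$ has $(\lambda,\theta)=(d/2,1)$ at $\hat\Sigma=\Sigma(\omega_0)$ for almost all $\omega_0\in\Omega_{G_0}$.*

*Proof.* For each parent $p$ of $i$, the ideal $\mathcal J$ contains

$$F_{pi}=\operatorname{Cov}(\varepsilon_p,X_i)-\sum_{q\to i}\Lambda_{qi}\operatorname{Cov}(\varepsilon_p,X_q).$$

These form a square linear system for column $i$ of $\Lambda$, with coefficients involving only columns that come earlier in a topological order. Solve the systems in that order. When $\hat\Sigma=I$, every coefficient matrix is the identity and every solution is zero. So the successive determinants are rational functions of $\omega_0$ that are defined and nonzero at $(0,I)$. Wherever they are all nonzero, the fiber is one point and the Jacobian is injective there. Apply Lemma 2.1. □

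## 3 Graphs with One Endogenous Parent

We count each vertex as an ancestor of itself. A parent $p$ of $i$ is *endogenous* if some ancestor of $p$ equals $i$ or is joined to $i$ by a bidirected edge. Otherwise it is *exogenous*. In this section, each vertex has at most one endogenous parent and any number of exogenous ones.

Let $A$ be the set of vertices $i$ that have an endogenous parent $p(i)$. For $i\in A$, let $R_i$ be the residual of $X_{p(i)}$ after linear regression on the exogenous parents of $i$. Put $R_i=0$ for $i\notin A$. Fix a point $\omega=(\Lambda,\Phi)$ of the fiber, with errors $\varepsilon=(I-\Lambda)^TX$. For unconfounded $i,j$, define

$$a_{ij}=\operatorname{Cov}(R_i,\varepsilon_j),\qquad c_{ij}=\operatorname{Cov}(R_i,R_j).$$

**Proposition 3.1.** *On the set where $I-\Lambda'$ is invertible, an affine change of the coordinates $\Lambda'$ followed by eliminations turns $\mathcal J$ into the ideal generated by*

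$$a_{ij}t_i+a_{ji}t_j+c_{ij}t_it_j,\qquad i,j\text{ unconfounded}. \tag{5}$$

*The variables are $t_i$ for $i\in A$, we set $t_i=0$ for $i\notin A$, and $\omega$ corresponds to $t=0$.*

*Proof.* The errors $\varepsilon'=(I-\Lambda')^TX$ can be written uniquely as

$$\varepsilon_i'=\varepsilon_i+t_iR_i+\sum_qu_{qi}X_q,$$

where $q$ runs over the exogenous parents of $i$. Then $(t,u)$ are affine coordinates for $\Lambda'$.

For such a parent $q$, we have $X_q=\sum_k[(I-\Lambda')^{-1}]_{kq}\,\varepsilon'_k$. Only ancestors $k$ of $q$ contribute, and each of them is unconfounded with $i$. Hence $\operatorname{Cov}(X_q,\varepsilon'_i)\in\mathcal J$. In particular $\operatorname{Cov}(X_q,\varepsilon_i)=0$. Since also $\operatorname{Cov}(X_q,R_i)=0$, we get

$$\operatorname{Cov}(X_q,\varepsilon_i')=\sum_{q'}\hat\Sigma_{qq'}u_{q'i}.$$

Principal submatrices of $\hat\Sigma$ are invertible, so every $u_{qi}$ lies in $\mathcal J$. Setting $u=0$ in $\operatorname{Cov}(\varepsilon_i',\varepsilon_j')$ gives (5). □

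We now attach a graph to $\omega$. An unconfounded pair is a *link* if $a_{ij}a_{ji}\ne0$. The connected components of $A$ under links are *clusters*. Each of the linear equations

$$a_{ij}v_i+a_{ji}v_j=0,\qquad i,j\text{ unconfounded}, \tag{6}$$

involves the variables of at most one cluster. A cluster is *soft* if its equations have a nonzero solution, and *rigid* otherwise. On a soft cluster, the links force the solution $v$ to be unique up to scale and to have no zero entry. For the links of a soft cluster, put

$$\gamma_{ij}=c_{ij}v_j/a_{ij}.$$

By (6), we have $\gamma_{ji}=-\gamma_{ij}$.

The vertices of the graph $H_\omega$ are the soft clusters. It has two kinds of edges.

* Join $C$ and $C'$, possibly equal, if some unconfounded pair $i\in C$, $j\in C'$ is not a link and has $c_{ij}\neq0$.
* Put a loop at $C$ if $\gamma$ has nonzero sum around some cycle of links in $C$.

The *fractional independence number* of a graph $H$ is

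$$\alpha^*(H)=\max\Big\{\sum_Cx_C:\ 0\le x_C\le1,\ \ x_C+x_{C'}\le1\text{ for all edges }CC'\Big\}.$$

A loop imposes $x_C\le\frac12$. Let $f(H)$ be the dimension of the set of optimal solutions. If $H$ has no vertices, both numbers are zero.

**Theorem 3.2.** *Let $G$ be a mixed graph, possibly cyclic, in which every vertex has at most one endogenous parent. For every $\hat\Sigma\in\mathcal M(G)$, the fiber ideal has defect $(\alpha^*(H_\omega),\,1+f(H_\omega))$ at each point $\omega$ of the fiber. Hence*

$$\lambda=\frac{d-\alpha^*(H_\omega)}2,\qquad\theta=1+f(H_\omega),$$

*where $\omega$ maximizes $(\alpha^*(H_\omega),f(H_\omega))$ lexicographically. In particular, $4\lambda$ is an integer.*

*Proof.* We study the ideal (5) near $t=0$.

First we show that it contains all variables of a rigid cluster $C$. Suppose some unconfounded pair has $i\in C$ and $a_{ij}\ne0=a_{ji}$. Its generator $t_i(a_{ij}+c_{ij}t_j)$ is a unit times $t_i$. Modulo $t_i$, the generator of a link $ik$ is $a_{ki}t_k$. So the claim spreads along links to all of $C$. If there is no such pair, then the only equations (6) involving $C$ come from its links. The generators of these links involve only variables of $C$, and their linear parts have full rank because $C$ is rigid. So they generate those variables. We now eliminate all rigid clusters.

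If $i$ lies in a soft cluster and the unconfounded pair $ij$ is not a link, then $a_{ij}=0$, since otherwise (6) would force $v_i=0$. Thus the surviving generators that do not come from links are $c_{ij}t_it_j$, with $i$ and $j$ both in soft clusters.

On a soft cluster $C$, put $t_i=v_iy_i$. The generator of a link becomes a nonzero multiple of

$$y_i-y_j+\gamma_{ij}y_iy_j. \tag{7}$$

Choose a rooted spanning tree of links, and let $y_C$ be the variable at the root. Choose numbers $h_i$, zero at the root, with $h_i-h_j=\gamma_{ij}$ on the edges of the tree. The generators (7) of the tree edges, together with $y_C$, are local coordinates for the variables of $C$. Eliminating these generators amounts to the substitution

$$y_i=\frac{y_C}{1+h_iy_C},$$

which turns (7) into $(\gamma_{ij}-h_i+h_j)\,y_iy_j$. These expressions all vanish if $\gamma$ sums to zero around every cycle. Otherwise they generate $\langle y_C^2\rangle$. Each $t_i$ with $i\in C$ is now a unit times $y_C$. We are therefore left with the monomial ideal

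$$\langle y_Cy_{C'}:\ CC'\text{ is an edge of }H_\omega\rangle.$$

Its threshold is a case of the Newton polyhedron formula [16], which we verify directly. Let $n$ be the number of soft clusters and $L=\log(1/\epsilon)$. By homogeneity we may compute (3) on $[-1,1]^n$. Substituting $|y_C|=e^{-Lw_C}$ gives the volume

$$(2L)^n\int_{\mathcal P}e^{-L\sum w_C}\,dw,\qquad\mathcal P=\{w\ge0:\ w_C+w_{C'}\ge1\text{ for all edges }CC'\}.$$

The minimizers of $\sum w_C$ on $\mathcal P$ satisfy $w\le1$. Putting $x=1-w$, we see that the minimum is $n-\alpha^*$ and that it is attained on a compact face of dimension $f$. The part of $\mathcal P$ where $\sum w_C$ is within $r$ of its minimum has volume $\asymp r^{n-f}$ for $r\le1$, and volume $O(r^n)$ for $r\ge1$. So the volume in (3) is $\asymp\epsilon^{n-\alpha^*}L^f$, and the defect is $(\alpha^*,1+f)$.

Finally, the vertices of the polytope defining $\alpha^*$ are half-integral. Indeed, we may add a small number of either sign to all coordinates in $(0,\frac12)$ and subtract it from all coordinates in $(\frac12,1)$ without leaving the polytope. Hence $2\alpha^*$ is an integer. □

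The maximum over the fiber is a finite search. At another zero $t$ of (5), the number $a_{ij}$ becomes $a_{ij}+c_{ij}t_j$, while $c_{ij}$ and $a_{ij}a_{ji}$ are unchanged. So the clusters do not depend on $\omega$. Links express the variables of a cluster as fractional linear functions of one of them, so the link equations have either at most two solutions or a one-parameter family. Every other generator is a product of affine functions of single variables. The graph $H_\omega$ is determined by the choices among isolated solutions and by which of these factors vanish.

At complete independence, the answer can be read directly from $G$.

**Corollary 3.3.** *In Theorem 3.2, let $G$ be acyclic and $\hat\Sigma$ diagonal. Let $H$ have the bows of $G$ as vertices, two bows being adjacent if they have the same tail and unconfounded heads. Then $\lambda=(d-\alpha^*(H))/2$ and $\theta=1+f(H)$.*

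*Proof.* Take $\omega=(0,\hat\Sigma)$, so that $\varepsilon=X$ and $R_i=X_{p(i)}$. Then $a_{ij}\ne0$ exactly when $j=p(i)$, and $c_{ij}\ne0$ exactly when $p(i)=p(j)$. There are no links, the soft clusters are the heads of bows, and $H_\omega=H$. Each generator (5) is a monomial or zero. So scaling moves any zero arbitrarily close to the origin without changing its defect, and the maximum is attained at $\omega$. □

For example, let a treatment have one instrument and $n$ outcomes. Suppose each outcome is confounded with the treatment and with nothing else. Then $H$ is the complete graph on $n$ vertices. At independence, $(d-2\lambda,\theta)$ equals $(1,1)$ for $n=1$, $(1,2)$ for $n=2$, and $(n/2,1)$ for $n\ge3$.

## 4 Graphs with Two Parents

We prove universality for scalar and vector-valued vertices at the same time. Let $G^{(m)}$ be obtained from $G$ by replacing each vertex with a block of $m$ vertices, joined to one another by bidirected edges. Each edge of $G$ is replaced by all $m^2$ edges of the same kind between the two blocks. The entries of $\Lambda$ and $\Phi$ thus become $m\times m$ matrices, $G^{(1)}=G$, and the number of parameters is

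$$d_m=|V|\binom{m+1}2+(|B|+|D|)\,m^2.$$

A *matrix system* $\mathcal R$ is a finite set of noncommutative polynomials in symbols $U_1,\dots,U_n$ and their transposes, with rational coefficients and no constant terms. Substituting $m\times m$ matrices of variables and taking entries gives an ideal $\mathcal R_m$ in $nm^2$ variables. A *literal* is one of $0$, $\pm U_a$, $\pm U_a^T$. A *gate* is a polynomial $\ell_1+\ell_2+\ell_3\ell_4$ in which the $\ell_i$ are literals.

**Lemma 4.1.** *From any matrix system $\mathcal R$ we can compute a system $\mathcal R'$ of gates such that $\mathcal R'_m$ is equivalent to $\mathcal R_m$ for all $m$.*

*Proof.* Replace each polynomial $g$ by $g+g^T$ and $g-g^T$. The linear parts of the former are combinations of the $U_a+U_a^T$, and those of the latter are combinations of the $U_a-U_a^T$. We may apply independent invertible rational substitutions to the symmetric parts and to the skew parts of the $U_a$. Combining this with Gaussian elimination among the polynomials, we arrange that each linear part is $0$ or $U_a\pm U_a^T$.

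Next replace every $g(U)$ by $g(kU)/k$, for a suitable common integer $k$. This preserves the linear parts and makes all coefficients integers. Each polynomial is now $\ell_1+\ell_2$ plus a sum of signed monomials of degree at least two, with repetitions allowed.

A gate $-U+\ell+\ell'\ell''$ with a new symbol $U$ defines $U$, so adding it is an equivalence. With such gates we first write every signed monomial as a product of two literals. We then add these products to $\ell_2$ one at a time, obtaining a literal $\ell$ for the total. The original polynomial is replaced by the gate $\ell_1+\ell+0\cdot0$. □

**Theorem 4.2.** *From any matrix system $\mathcal R$ we can compute an acyclic mixed graph $G$ and a subgraph $G_0$ on the same vertices with the following properties.*

*(a) Every vertex of $G$ has at most two parents, and at most four vertices have children. The graph $G_0$ is a forest of bidirected edges.*

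*(b) Every $G^{(m)}$ is generically identifiable, so its model has dimension $d_m$.*

*(c) Let $\hat\Sigma\in\mathcal M(G_0^{(m)})$ have invertible blocks on the edges of $G_0$. Then the fiber ideal of $G^{(m)}$ at $\hat\Sigma$ is equivalent to $\mathcal R_m$. In particular,*

$$(d_m-2\lambda,\ \theta)=\operatorname{def}(\mathcal R_m).$$

From now on, a *generic* distribution of the submodel means one satisfying the invertibility condition in (c).

*Proof.* By Lemma 4.1, we may assume that $\mathcal R$ consists of gates.

*The frame.* The vertices are four treatments $X_p$, four instruments $Z_p$, a vertex $W$, and some outcomes $Y_i$. Each outcome has a *color* $c(i)\in\{1,2,3,4\}$ and a set $\operatorname{pa}(i)\subset\{1,2,3,4\}\setminus\{c(i)\}$ of size one or two. The directed edges are $X_p\to Y_i$ for $p\in\operatorname{pa}(i)$. The bidirected edges are all those of the forms

$$Z_p\leftrightarrow X_p,\qquad W\leftrightarrow X_p,\qquad X_p\leftrightarrow Y_i,\qquad W\leftrightarrow Y_i,\qquad Y_i\leftrightarrow Y_j,$$

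except that some edges of the last two forms will be *cut*. We only cut $Y_i\leftrightarrow Y_j$ when $\operatorname{pa}(i)\cap\operatorname{pa}(j)\subset\{3\}$. The subgraph $G_0$ has the edges $W\leftrightarrow X_p$ and $X_{c(i)}\leftrightarrow Y_i$. This gives (a).

We use the same letters for the random vectors in $\mathbb R^m$ at these vertices. At every parameter,

$$\operatorname{Cov}(Z_p,Y_i)=\operatorname{Cov}(Z_p,X_p)\,\Lambda_{pi}.$$

This determines $\Lambda$, and hence $\Phi$, whenever the four matrices $\operatorname{Cov}(Z_p,X_p)$ are invertible. This gives (b).

*The equations.* Let $\hat\Sigma$ be as in (c), and write

$$\Gamma_p=\operatorname{Var}(X_p),\qquad s_p=\operatorname{Cov}(X_p,W),\qquad a_i=\operatorname{Cov}(X_{c(i)},Y_i).$$

These matrices are invertible. The error of $Y_i$ is $\varepsilon_i=Y_i-\sum_p\Lambda_{pi}^TX_p$, where $\Lambda_{pi}=0$ for $p\notin\operatorname{pa}(i)$. Every other vertex is its own error. Under $\hat\Sigma$, the treatments are mutually independent and each instrument is independent of everything else. So only the cut edges contribute nonzero generators to $\mathcal J$. These are the entries of

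$$\operatorname{Cov}(W,\varepsilon_i)=-\sum_ps_p^T\Lambda_{pi},$$

$$\operatorname{Cov}(\varepsilon_i,\varepsilon_j)=-\Lambda_{c(j)i}^Ta_j-a_i^T\Lambda_{c(i)j}+\Lambda_{3i}^T\Gamma_3\Lambda_{3j}.$$

Put $b_p=s_p^{-T}s_3^T\,\Gamma_3^{-1/2}$. Then $s_p^Tb_p$ does not depend on $p$, and $b_3^T\Gamma_3b_3=I$. Make the invertible linear substitution

$$\Lambda_{pi}=-b_p\,z_{pi}\,b_{c(i)}^Ta_i.$$

The two matrices above become

$$s_3^Tb_3\Big(\sum_pz_{pi}\Big)b_{c(i)}^Ta_i\qquad\text{and}\qquad a_i^Tb_{c(i)}\big(z_{c(j)i}^T+z_{c(i)j}+z_{3i}^Tz_{3j}\big)b_{c(j)}^Ta_j.$$

Dropping the invertible factors, we find that $\mathcal J$ is generated by the entries of

$$\sum_{p\in\operatorname{pa}(i)}z_{pi}\qquad\text{for each cut edge }W\leftrightarrow Y_i, \tag{8}$$

$$z_{c(j)i}^T+z_{c(i)j}+z_{3i}^Tz_{3j}\qquad\text{for each cut edge }Y_i\leftrightarrow Y_j. \tag{9}$$

These no longer depend on $\hat\Sigma$.

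*Copying.* We call $z_{pi}$, for $p\in\operatorname{pa}(i)$, a *slot* of type $(c(i),p)$. Start with one outcome of color $1$ and parent set $\{2\}$ for each symbol $U_a$, and identify its slot with $U_a$. Add one more such outcome and cut its edge to $W$, so that its slot is $0$. Given a slot $z=z_{pi}$ of type $(c,p)$, we have two ways to create new slots.

* *Flip.* Add an outcome $j$ of color $p$ with $\operatorname{pa}(j)=\{c\}$, and cut $Y_i\leftrightarrow Y_j$. These outcomes have no common parent, because $c\notin\operatorname{pa}(i)$. By (9), the new slot has type $(p,c)$ and value $-z^T$.
* *Turn.* Let $q\notin\{c,p\}$. First flip, obtaining $j$. Then add an outcome $k$ of color $c$ with $\operatorname{pa}(k)=\{p,q\}$, and cut $Y_j\leftrightarrow Y_k$ and $W\leftrightarrow Y_k$. By (9), $z_{pk}=z$. By (8), the slot $z_{qk}$ has value $-z$. Its type is $(c,q)$.

These moves connect all types. The three turns $(1,2)\to(1,3)\to(1,4)\to(1,2)$ send $z$ to $-z$. The six moves

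$$(1,2)\to(2,1)\to(2,3)\to(3,2)\to(3,1)\to(1,3)\to(1,2)$$

send $z$ to $z^T$. We can therefore create a slot of any type whose value is any literal. By ending with a flip, we can place it at an outcome with a single parent.

This lets us *assign* any literal $\ell$ to a slot $z_{pi}$ of a new outcome $i$. Create a single-parent outcome $k$ whose slot has type $(p,c(i))$ and value $-\ell^T$, and cut $Y_i\leftrightarrow Y_k$. There is no common parent, so (9) says that $z_{pi}=\ell$.

*Gates.* For each gate $\ell_1+\ell_2+\ell_3\ell_4$, add an outcome $i$ of color $1$ with parents $\{2,3\}$, and an outcome $j$ of color $2$ with parents $\{1,3\}$. Assign

$$z_{2i}=\ell_1^T,\qquad z_{1j}=\ell_2,\qquad z_{3i}=\ell_3^T,\qquad z_{3j}=\ell_4,$$

and cut $Y_i\leftrightarrow Y_j$. For this last edge, (9) is the gate.

Every slot other than the $U_a$ was introduced with one matrix equation that sets it equal to zero or to a linear function of an earlier slot. The only other equations are the gates. Eliminating these slots leaves $\mathcal R_m$, and Proposition 2.2 gives (c). □

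**Corollary 4.3.** *The following occur among generically identifiable acyclic mixed graphs with at most two parents per vertex, at generic distributions of a submodel.*

*(a) The fiber ideal can be equivalent to any ideal of $\mathbb Q[x_1,\dots,x_n]$ with a rational zero.*

*(b) The class of $2\lambda$ in $\mathbb Q/\mathbb Z$ and the multiplicity $\theta\ge1$ can be prescribed independently.*

*(c) For every $n\ge3$, adding one bidirected edge can lower $\lambda$ by $(n-2)/4$.*

*Proof.* For (a), translate the zero to the origin and take $m=1$.

For (b), use $\langle x_1^b,\dots,x_a^b,\ y_1\cdots y_\theta\rangle$ with $a,b\ge1$. By (3), its threshold at the origin is $(a/b+1,\theta)$. By scaling, its defect is largest there.

For (c), apply the construction to $x_1^2+\dots+x_n^2$, using gates that define the partial sums and a last gate that sets the total to zero. The defect is $(n/2,1)$, so $2\lambda=d-n/2$. Restoring the cut edge of the last gate adds one parameter and leaves the zero ideal in $n$ variables. The new graph has $2\lambda=d+1-n$, and the proof of Theorem 4.2(b) still applies to it. □

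In (c), both models contain the true distribution. Yet the Bayes factor in favor of the larger one grows like $N^{(n-2)/4}$.

## 5 Large Blocks

We now encode arithmetic in the way $\operatorname{def}(\mathcal R_m)$ depends on $m$. We use the following published results.

* A set $\mathcal D\subset\mathbb Z^2$ is computably enumerable if and only if there is an integer polynomial $P$ such that $(x_0,x_1)\in\mathcal D$ exactly when $P(x_0,\dots,x_l)=0$ for some integers $x_2,\dots,x_l$. No algorithm decides whether an integer polynomial has an integer zero. These results are due to Davis, Putnam, Robinson and Matiyasevich [5, 18].
* Let $\mathfrak g$ be a finite product of copies of $\mathfrak{sl}_2(\mathbb R)$. Every finite-dimensional real $\mathfrak g$-module is a direct sum of absolutely irreducible modules $V_{n_0}\otimes\cdots\otimes V_{n_k}$, where $V_n$ is the irreducible $\mathfrak{sl}_2$-module of dimension $n$. Every 1-cocycle of $\mathfrak g$ with values in a finite-dimensional module is a coboundary (Whitehead's lemma). See [14].

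### 5.1 Diophantine Systems

Let $P\in\mathbb Z[x_0,\dots,x_l]$ with $l\ge1$, and put $k=4l$. For symbols $S_0,\dots,S_k$, define

$$H_a=[S_a,S_a^T],\qquad C_a=H_a^2+2S_aS_a^T+2S_a^TS_a,$$

$$\xi_j=C_{4j-3}+C_{4j-2}-C_{4j-1}-C_{4j}\qquad(1\le j\le l).$$

Let $\mathcal A(P)$ be the matrix system

$$[H_a,S_a]-2S_a,\qquad[S_a,S_b],\qquad[S_a,S_b^T]\qquad(a\ne b), \tag{10}$$

$$(C_0+\dots+C_k)\,P(C_0,\xi_1,\dots,\xi_l), \tag{11}$$

where the factors in each monomial of $P$ are taken in any fixed order.

The relations (10) and their transposes say that the triples $(S_a,S_a^T,H_a)$ define a representation of $\mathfrak g=\mathfrak{sl}_2(\mathbb R)^{k+1}$. Every finite-dimensional module arises this way. Indeed, $V_n$ is given by $Se_j=\sqrt{j(n-j)}\,e_{j+1}$, and we may take tensor products and direct sums.

On $V_{n_0}\otimes\cdots\otimes V_{n_k}$, the Casimir operator $C_a$ is the scalar $n_a^2-1$. The operator $H_a$ has the eigenvalues $n_a-1,n_a-3,\dots,1-n_a$, with equal multiplicities. So (11) says that the scalars $(C_0,\xi_1,\dots,\xi_l)$ form a zero of $P$ on each nontrivial irreducible summand.

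Differences of positive squares include all large odd numbers and all large multiples of four. Every integer is a difference of two such numbers. Hence $(\xi_1,\dots,\xi_l)$ takes every value in $\mathbb Z^l$ as $n_1,\dots,n_k$ vary.

**Lemma 5.1.** *Let $S$ be a real zero of $\mathcal A(P)_m$, and let $\mathcal O_S$ be its orbit under conjugation by $O(m)$. The kernel of the Jacobian at $S$ is the tangent space of $\mathcal O_S$, and the defect at $S$ is $(\dim\mathcal O_S,1)$.*

*Proof.* The orbit lies in the zero set. Let $\dot S$ be in the kernel. Then $S+\eta\dot S$ satisfies (10) modulo $\eta^2$, so it defines a representation of $\mathfrak g$ over $\mathbb R[\eta]/\eta^2$. The coefficient of $\eta$ is a 1-cocycle with values in the $m\times m$ matrices. By Whitehead's lemma, there is a matrix $E$ with

$$\dot S_a=[E,S_a],\qquad\dot S_a^T=[E,S_a^T]\qquad\text{for all }a.$$

Transposing the second equation and averaging with the first gives $\dot S_a=[\tfrac12(E-E^T),S_a]$. So $\dot S$ is tangent to the orbit. Apply Lemma 2.1. □

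We always have $\dim\mathcal O_S\le\binom m2$. For a lower bound, let $V$ be a nontrivial irreducible module satisfying (11), of dimension $n=n_0\cdots n_k$. Let $S$ be the sum of $\lfloor m/n\rfloor$ copies of $V$ and fewer than $n$ trivial modules. By Schur's lemma, its commutant has dimension at most $m^2/n^2+n^2$. Hence

$$\dim\mathcal O_S\ge\binom m2-\frac{m^2}{n_0^2}-n^2. \tag{12}$$

Next we make the defect depend on the signature of

$$M=2H_0-2\xi_1-I.$$

At every real zero of $\mathcal A(P)_m$, this matrix is symmetric with odd integer eigenvalues, so it is invertible. Let $\mathcal B(P)$ be $\mathcal A(P)$ together with a new symbol $Q$ and the polynomials

$$Q-Q^T,\qquad Q-Q^2,\qquad QMQ. \tag{13}$$

These have no constant terms. They say that $Q$ is the orthogonal projection onto a subspace on which the quadratic form $M$ vanishes. If $M$ has $r$ positive eigenvalues, such a subspace of dimension $s$ exists exactly when $s\le\min(r,m-r)$.

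**Lemma 5.2.** *At a real zero $(S,Q)$ of $\mathcal B(P)_m$ with $\operatorname{rank}Q=s$, the defect is*

$$\big(\dim\mathcal O_S+g(s),\ 1\big),\qquad g(s)=s(m-s)-\tfrac12s(s+1).$$

*Proof.* First hold $S$ fixed, and use block matrices for $\operatorname{im}Q\oplus\ker Q$. The matrix $M$ and the vectors $\dot Q$ annihilated by the differentials of the first two polynomials in (13) have the forms

$$M=\begin{pmatrix}0&M_1^T\\M_1&M_2\end{pmatrix},\qquad\dot Q=\begin{pmatrix}0&E^T\\E&0\end{pmatrix}.$$

The differential of $QMQ$ vanishes on $\dot Q$ exactly when $E^TM_1+M_1^TE=0$. Since $M$ is invertible, $M_1$ is injective. So $E\mapsto E^TM_1+M_1^TE$ maps onto the symmetric $s\times s$ matrices, and its kernel has dimension $g(s)$.

The nearby solutions $Q$ are the projections onto the graphs of the small matrices $E$ with

$$E^TM_1+M_1^TE+E^TM_2E=0.$$

By the implicit function theorem, they form a manifold of dimension $g(s)$.

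Now let $S$ vary. By Lemma 5.1, the kernel of the full Jacobian has dimension at most $\dim\mathcal O_S+g(s)$. Conjugating the manifold just found by a local section of $O(m)\to\mathcal O_S$ gives a submanifold of zeros of that dimension. Apply Lemma 2.1. □

### 5.2 Uncomputable Learning Coefficients

A real number $\gamma$ is *upper semicomputable* if the set of rationals greater than $\gamma$ is computably enumerable. All computable numbers have this property. So does the uncomputable number $-\sum_{n\in\mathcal K}4^{-n}$, where $\mathcal K$ is the halting set.

For a pair $G_0\subset G$ as in Theorem 4.2, let $(\lambda_m,\theta_m)$ be the pair (4) for $G^{(m)}$ at a generic distribution of $\mathcal M(G_0^{(m)})$. It does not depend on the choice of that distribution.

**Theorem 5.3.** *The following hold for pairs $G_0\subset G$ with the properties in Theorem 4.2.*

*(a) No algorithm decides whether $(\lambda_m,\theta_m)=(d_m/2,1)$ for all $m$. This remains so under the promise that otherwise $d_m/2-\lambda_m\sim m^2/4$.*

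*(b) For every upper semicomputable real number $\gamma$, there is a pair for which $\theta_m=1$ for all $m$, the sequence $\lambda_m/m^2$ converges, and*

$$\lim_{m\to\infty}\frac{\lambda_m}{m^2}\equiv\gamma\pmod{\mathbb Z}.$$

*Proof.* (a) Given an integer polynomial $P(x_1,\dots,x_l)$, apply Theorem 4.2 to $\mathcal A(P)$. If $P$ has no integer zero, then the only real zero of $\mathcal A(P)_m$ is $S=0$. By Lemma 5.1, the defect is $(0,1)$ for all $m$. If $P$ has an integer zero, then there are irreducible modules satisfying (11) with $n_0$ arbitrarily large. Lemma 5.1 and (12) give $(d_m-2\lambda_m)/m^2\to\frac12$. An algorithm separating the two cases would decide whether $P$ has an integer zero.

(b) Choose $\beta\in(0,\frac14]$ with $\gamma+\beta\in\frac14\mathbb Z$. The rationals less than $\beta$ are computably enumerable. The function $\psi(x)=x-\frac32x^2$ is an increasing bijection from $[0,\frac13]$ to $[0,\frac16]$. Define $\tau\in(0,\frac13]$ by $\psi(\tau)=\frac23\beta$. A positive rational $x$ is less than $\tau$ exactly when $x<\frac13$ and $\frac32\psi(x)<\beta$. Hence

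$$\mathcal D=\{(n^2-1,\ n-2r):\ n,r\ge1,\ r/n<\tau\}$$

is computably enumerable. Let $P$ be a polynomial defining $\mathcal D$. By Lemma 5.2, we can write $\operatorname{def}(\mathcal B(P)_m)=(\delta_m,1)$. We claim that

$$\delta_m/m^2\to\tfrac12+\psi(\tau). \tag{14}$$

Consider a nontrivial irreducible summand of a real zero $S$. It has $\xi_1=n_0-2r$ for some $r\ge1$ with $r/n_0<\tau$. Exactly $r$ of the $n_0$ eigenvalues of $H_0$ exceed $\xi_1$. So the fraction of positive eigenvalues of $M$ on this summand is $r/n_0$. On a trivial summand, $M=-1$. Therefore $M$ has at most $\tau m$ positive eigenvalues, and $s=\operatorname{rank}Q\le\tau m$. Since

$$g(s)=m^2\psi(s/m)-s/2,$$

Lemma 5.2 gives $\delta_m\le m^2(\frac12+\psi(\tau))$.

Conversely, fix $n_0,r\ge1$ with $r/n_0<\tau$. Choose $n_1,\dots,n_k$ so that $\xi_1=n_0-2r$ and $P(C_0,\xi_1,\dots,\xi_l)=0$. Take $S$ as in (12). Then $M$ has $s=rm/n_0+O(1)$ positive eigenvalues, and $s\le m/3$. So there is a solution $Q$ of rank $s$, and

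$$\liminf_{m\to\infty}\frac{\delta_m}{m^2}\ge\frac12-\frac1{n_0^2}+\psi(r/n_0).$$

Letting $n_0\to\infty$ with $r/n_0\to\tau$ proves (14).

Now apply Theorem 4.2 to three copies of $\mathcal B(P)$ in disjoint symbols. The volumes (3) multiply, so the defect is $(3\delta_m,1)$. Thus $\theta_m=1$, and

$$\frac{\lambda_m}{m^2}=\frac{d_m-3\delta_m}{2m^2}\longrightarrow\frac{|V|}4+\frac{|B|+|D|}2-\frac34-\beta.$$

This limit is congruent to $\gamma$ modulo $\frac14\mathbb Z$. Adding an isolated vertex to $G$ and $G_0$ leaves $\mathcal J$ unchanged and raises the limit by $\frac14$. Adding at most three such vertices completes the proof. □

If $\gamma$ is irrational, then $\lambda_m$ is not eventually a quasi-polynomial in $m$, because a quasi-polynomial with rational values has rational coefficients. If $\gamma$ is uncomputable, then no algorithm approximates the leading coefficient of $\lambda_m$ to arbitrary prescribed accuracy.

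Theorem 5.3 concerns the whole fiber, as the marginal likelihood does. In its examples the parameter coming from $G_0^{(m)}$ is an isolated point of the fiber, and any deviation from the BIC comes from other components. For each $m$, the support of the prior must be large enough to meet them. We do not know whether an analogous theorem holds for the local learning coefficient at that one parameter.
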